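# The Exact Price of Communication in Distributed Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ nodes that observe noisy streams of a hidden signal and exchange $B$ nats in order to make a forecast. We determine the accuracy they lose against the centralized Bayes forecast, including the leading constant, with no restriction on their models or on the number of rounds. The loss is governed by a matrix water-filling problem built from the posterior third cumulant of the target and the signals at two different nodes. For bounded semimartingale signals, which need not be Markov, the optimal excess mean square error is $(\kappa+o(1))B^{-3}$. The constant $\kappa$ is explicit, and it is positive exactly when the target is correlated, given the data, with the quadratic covariation between two nodes' signals. Three rounds of communication attain it. A single round of local embeddings followed by a global model attains the exponent.

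## 1 Introduction

Forecasts of power demand, traffic and weather draw on streams recorded at different sites. Ye et al. proposed the framework DIVIDE for this setting. Each node maps its window of data to a short embedding, and a global model combines the embeddings. They proved that training approaches a stationary point. In experiments they found accuracy close to that of centralized models, and stable as nodes are added.

This leaves open the question on which the approach depends: *how much accuracy must be lost when the nodes exchange short messages in place of their data?* For linear Gaussian models the forecast is a sum of local terms, so a few real numbers suffice (Speyer, 1979). Beyond that case there are three obstacles.

– ❶ The optimal forecast is a nonlinear functional of all the streams, usually with no finite-dimensional description.

– ❷ A lower bound must cover arbitrary local models, and nodes that adapt their messages to what they have heard.

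– ❸ A sharp answer needs an optimal communication scheme, and these are rarely known for interactive problems with many parties.

**Contributions.** We answer the question asymptotically for bounded signals in white Gaussian noise.

➤ **A general formula.** For signals of regularity $\alpha>0$, we identify the optimal excess risk up to $o(B^{-4\alpha-1})$. The order $B^{-4\alpha-1}$ is attained for every $\alpha$ (Theorem 4.1 and Section 5.3).

➤ **A cubic law.** For semimartingale signals we compute $\lim B^3\times(\text{excess risk})$, for any number of nodes and any vector of local and global targets (Theorem 4.2).

➤ **Near-optimality of the hierarchical design.** One round of embeddings achieves $B^{-4\alpha-1+o(1)}$ (Theorem 4.3). When $\kappa>0$, no interactive architecture has a better exponent.

Earlier work, and the sources of the tools we use, are discussed in Appendix A.

## 2 Preliminaries

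There are $K\ge2$ nodes. Over the window $[0,T]$, node $k$ observes the $\mathbb R^{d_k}$-valued stream
$$dx_k(t)=H_k(t)\,dt+dW_k(t).$$
Here $H=(H_1,\dots,H_K)$ is the hidden signal, and the target is a random vector $y\in\mathbb R^q$. The noise $W$ is a standard Brownian motion independent of $(H,y)$. For instance, $y$ may list future values of each $H_k$ (local forecasts) and of their sum (a global forecast). The law of $(H,y)$, called the *prior*, is known.

Let $\mathcal H_k=L^2([0,T];\mathbb R^{d_k})$ and $\mathcal H=\bigoplus_k\mathcal H_k$, with inner product $(\cdot,\cdot)$. Write $x(f)=\int f\cdot dx$. Let $\langle\cdot\rangle$ denote the average over the prior with $x$ held fixed, and set
$$L(x)=e^{x(H)-\|H\|^2/2},\qquad Z(x)=\langle L(x)\rangle,\qquad F(x)=\langle yL(x)\rangle/Z(x).$$
The law of $x$ has density $Z$ with respect to Wiener measure $\mathbb W$, and $F(x)=\mathbb E[y\mid x]$ is the centralized Bayes forecast. These formulas also make sense for $x\in\mathcal H$, with $x(f)=(x,f)$. We write $\mathbb E$ for the true expectation and $\mathbb E_{\mathbb W}$ for expectation under $\mathbb W$.

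In a *protocol*, the nodes write bits on a public board. The board determines who writes next. Each bit is a measurable function of the writer's stream, the board and shared randomness. The forecast $\Pi$ is a function of the final board and the shared randomness. The protocol has *cost* $B$ if it never writes more than $B/\ln2$ bits. Define
$$R(B)=\inf_{\text{cost }B}\ \mathbb E|y-\Pi|^2-\mathbb E|y-F|^2=\inf_{\text{cost }B}\mathbb E|F-\Pi|^2 .$$
A protocol is *hierarchical* if each node writes one fixed-length message without reading the board. This describes inference in DIVIDE with embeddings of finite precision. Let $R_1(B)\ge R(B)$ be the infimum over hierarchical protocols. In either class, the shared randomness can be fixed without increasing the risk.

## 3 The proposed framework

### 3.1 Problem formulation

***Assumption 1* (regularity $\alpha>0$).** There is a constant $C_0$ with $\|H\|\le C_0$ and $|y|\le C_0$. There are nested subspaces $\mathcal E_j=\bigoplus_k\mathcal E_{k,j}$, $j\ge1$, with $\mathcal E_{k,j}\subset\mathcal H_k$, such that
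$$\dim\mathcal E_j\le C_02^j,\qquad \big\langle\exp\big(4^{\alpha j}\operatorname{dist}(H,\mathcal E_j)^2/C_0\big)\big\rangle\le C_0 .$$

➤ **The interaction operator.** With $\bar H=\mathbb E[H\mid x]$, define for $k\ne l$
$$M_{kl}(x)=\mathbb E\big[(y-F)\,(H_k-\bar H_k)\otimes(H_l-\bar H_l)\,\big|\,x\big].$$
This is a $q$-tuple of Hilbert–Schmidt operators $\mathcal H_l\to\mathcal H_k$, which we also view as an $\mathbb R^q$-valued bilinear form. It is the mixed second derivative of $F$ in the streams $k$ and $l$.

For any such family $M=(M_{kl})_{k<l}$, let $\|M\|^2$ be the sum of all the squared Hilbert–Schmidt norms. The *rank* of $M$ is the largest rank of its operators.

➤ **Matrix water-filling.** Call $S=(S_1,\dots,S_K)$ *admissible* if each $S_k$ is an operator on $\mathcal H_k$ with $0<S_k\le I$ and $I-S_k$ of finite rank. It represents the uncertainty that remains about stream $k$. Put
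$$\Delta_M(S)=\sum_{k<l}\|S_k^{1/2}M_{kl}S_l^{1/2}\|^2,\qquad r(S)=-\frac12\sum_k\ln\det S_k,$$
$$D_M(B)=\inf\{\Delta_M(S):S\text{ admissible},\ r(S)\le B\}.$$
For $K=2$ and $q=1$, Lemma B.1 reduces this to reverse water-filling on the singular values $\sigma_i$ of $M_{12}$:
$$D_M(B)=\inf\Big\{\sum_i\sigma_i^2e^{-2b_i}:b_i\ge0,\ \sum_ib_i\le B\Big\}.\tag{1}$$

### 3.2 Algorithm with interaction

Both algorithms have an integer parameter $n$. To *round* a number is to round it toward zero to a multiple of $n^{-A}$ and clip it to $[-n^A,n^A]$, where $A$ is a large constant. A rounded number costs $O(\ln n)$.

Take $j=\lfloor\log_2n\rfloor$. The second-moment operator of the part of $H_k$ orthogonal to $\mathcal E_{k,j}$ has trace $O(n^{-2\alpha})$. Let $Q_k$ be the orthogonal projection that removes $\mathcal E_{k,j}$ and the top $n$ eigenvectors of this operator. Then $\dim\ker Q_k=O(n)$, and $U_k=Q_kH_k$ satisfies
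$$\langle\|U_k\|^p\rangle^{1/p}\le C_pn^{-\alpha}\quad(p<\infty),\qquad\|\langle U_k\otimes U_k\rangle\|_{\rm op}\le Cn^{-2\alpha-1}.\tag{2}$$
The *fine part* of stream $k$ is $\tilde x_k(f)=x_k(Q_kf)$.

> **Algorithm 1** (three rounds; small $\eta>0$; $n=\lfloor B/\ln^2B\rfloor$)
>
> 1. Node $k$ writes the rounded coordinates of $x_k$ in an orthonormal basis of $\ker Q_k$. These define $\hat x\in\mathcal H$. All nodes form $M^\circ_{kl}=Q_kM_{kl}(\hat x)Q_l$.
> 2. They choose an admissible $S$ attaining $D_{M^\circ}((1-2\eta)B)$ to within $n^{-A}$. Node $k$ writes a quantization $v_k$ of $\tilde x_k$ with error covariance at most $(1+\eta)S_k$ under $\mathbb W$ (Lemma C.2).
> 3. Node $k$ writes the rounded vector $s_k=a_k+\sum_{l\ne k}M^\circ_{kl}(\tilde x_k,v_l)$, where
> $$a_k=\mathbb E_{\mathbb W}[F(\hat x+\tilde x)\mid\hat x,\tilde x_k]-(1-\tfrac1K)\,\mathbb E_{\mathbb W}[F(\hat x+\tilde x)\mid\hat x].$$
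> 4. The forecast is $\sum_ks_k-\sum_{k<l}M^\circ_{kl}(v_k,v_l)$, projected onto the ball of radius $C_0$.

*Remark* 1 (**Feedback**). Steps 2 and 3 use what the other nodes have written. The next algorithm avoids this.

### 3.3 Algorithm without interaction

Let $n=2^m$. Let $H^{(j)}$ be the part of $H$ in $\mathcal E_j\ominus\mathcal E_{j-1}$, where $\mathcal E_0=0$. Fix orthonormal bases of the spaces $\mathcal E_{k,j}\ominus\mathcal E_{k,j-1}$, and say that the corresponding coordinates have *level* $j$. Here $\hat x\in\mathcal E_m$ is formed from the rounded coordinates of $x$ of level at most $m$. Define
$$G_\zeta=\exp\Big(\sum_{j\le m}\zeta^j(\hat x,H^{(j)})\Big),\qquad\delta_k=e^{x_k(H_k)-(\hat x_k,H_k)}-1,\qquad g=e^{-\|H\|^2/2}\,(1,y).$$

Let $P$ be the sum of the Taylor coefficients of $\zeta^0,\dots,\zeta^m$ in $G_\zeta$. As a function of $H$, it lies in a space $\mathcal V$ that does not depend on $x$: the span of the monomials in the coordinates of $H$ whose levels add up to at most $m$. We have the identity
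$$(Z,ZF)=\langle gG_1\rangle+\sum_k\langle Pg\delta_k\rangle+\langle g\Xi\rangle,\qquad\Xi=G_1\Big(\prod_k(1+\delta_k)-1\Big)-P\sum_k\delta_k.\tag{3}$$

> **Algorithm 2** (hierarchical; the nodes share $n$ independent samples from the prior)
>
> 1. The embedding of node $k$ has three rounded parts: the coordinates of $\hat x_k$; the vectors $\langle\varphi g\delta_k\rangle$ for $\varphi$ in an orthonormal basis of $\mathcal V\subset L^2(\text{prior})$; and the values of $\delta_k$ at the $n$ samples.
> 2. The global model evaluates the first two terms of (3) from the first two parts. It replaces $\langle g\Xi\rangle$ by its sample mean.
> 3. It divides the estimate of $ZF$ by the estimate of $Z$ and projects onto the ball of radius $C_0$. If the denominator is zero, it outputs zero.

## 4 Risk guarantees

**Theorem 4.1.** *Under Assumption 1, as $B\to\infty$,*
$$R(B)=\mathbb E\,D_{M(x)}(B)+o(B^{-4\alpha-1}),\qquad\mathbb E\,D_{M(x)}(B)=O(B^{-4\alpha-1}).$$
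*Algorithm 1 attains this risk when $\eta\to0$ slowly enough.*

The formula can be evaluated for a class of signals that includes finite-state Markov chains and smooth functions of diffusions on compact manifolds.

***Assumption 2.*** The target $y$ and the process $H$ are bounded, and $H(t)=H(0)+\int_0^tb\,ds+N(t)$. The drift $b$ is bounded and progressively measurable. Each component of $N$ is a square-integrable càdlàg martingale whose predictable quadratic variation has a bounded density.

Let $[H_k,H_l]$ be the matrix of quadratic covariations. Define the family of matrices $c(t)=(c_{kl}(t))_{k<l}$ by
$$\int_0^tc_{kl}(s)\,ds=\operatorname{Cov}\big(y,[H_k,H_l]_t\,\big|\,x\big).$$
Appendix E shows that this density exists. For a family $c$ on the spaces $\mathbb R^{d_k}$, put
$$\psi(c)=\min_{0<S_k\le I_{d_k}}\big[\Delta_c(S)+r(S)\big],\qquad w(c)=\frac1\pi\int_0^\infty\psi(c/\omega^2)\,d\omega .$$

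**Theorem 4.2 (cubic law).** *Assumption 2 implies Assumption 1 with $\alpha=1/2$, and*
$$\lim_{B\to\infty}B^3R(B)=\kappa:=\frac{27}{256}\,\mathbb E\Big[\Big(\int_0^Tw(c(t))\,dt\Big)^4\Big]<\infty .$$
*We have $\kappa>0$ if and only if, for some $t$ and some $k\ne l$, $\operatorname{Cov}(y,[H_k,H_l]_t\mid x)$ is nonzero with positive probability. For two scalar streams and a scalar target,*
$$\kappa=\frac{32}{3\pi^4}\,\mathbb E\Big[\Big(\int_0^T|c_{12}(t)|^{1/2}dt\Big)^4\Big].\tag{4}$$

**Theorem 4.3.** *Under Assumption 1, Algorithm 2 gives $R_1(B)=O(B^{-4\alpha-1+\epsilon})$ for every $\epsilon>0$.*

The last two theorems give the following.

**Corollary 1.** Suppose Assumption 2 holds and $\kappa>0$. As $\epsilon\to0$, the least cost of a protocol with excess risk $\epsilon$ is $(1+o(1))(\kappa/\epsilon)^{1/3}$. The least total embedding length of a hierarchical protocol with excess risk $\epsilon$ is $\epsilon^{-1/3+o(1)}$.

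The same asymptotics hold if each node makes its local forecast from the board together with its own stream. It could write that forecast to sufficient precision at an extra cost of $O(\ln B)$.

## 5 Worked examples

### 5.1 Scalability in the number of nodes

For two nodes and a scalar $c=\sigma$, the function $\psi$ is
$$\psi_2(\sigma)=\min_{b\ge0}(\sigma^2e^{-2b}+b)=\begin{cases}\sigma^2,&\sigma^2\le\frac12,\\ \frac12+\frac12\ln(2\sigma^2),&\sigma^2>\frac12.\end{cases}$$
Splitting the integral at $\omega_0=(2\sigma^2)^{1/4}$ gives $\pi w(\sigma)=(\frac12+2+\frac16)\omega_0=\frac83\omega_0$. This yields (4).

Now divide a fixed signal strength among $K$ nodes: $H_k=h/\sqrt K$, with $h$ and $y$ scalar. Let $c_0(t)\,dt=\operatorname{Cov}(y,d[h,h]_t\mid x)$. The posterior depends only on $K^{-1/2}\sum_kx_k$, so the law of $c_0$ does not depend on $K$. Every $c_{kl}$ equals $c_0/K$.

By the arithmetic–geometric mean inequality, equal $S_k$ are optimal. Hence $\psi(c)=\frac K2\psi_2(\sqrt{K-1}\,c_0/K)$. With an average budget of $b$ nats per node,
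$$\lim_{b\to\infty}b^3R(Kb)=\Big(1-\frac1K\Big)\frac2{3\pi^4}\,\mathbb E\Big[\Big(\int_0^T|c_0|^{1/2}dt\Big)^4\Big].$$
Passing from two nodes to any larger number changes the limit by less than a factor of two. This parallels the stability that Ye et al. observed.

### 5.2 When the constant is positive

**A general test.** Let $y$ be scalar and let $\Gamma$ be an entry of $[H_k,H_l]_t$, $k\ne l$. Suppose that $\operatorname{Cov}(y,\Gamma)\ne0$ under the prior. For the signal $\theta H$, with primes denoting an independent copy,
$$\mathbb E_{\mathbb W}\big[Z^2\operatorname{Cov}(y,\Gamma\mid x)\big]=\tfrac12\big\langle(y-y')(\Gamma-\Gamma')e^{\theta^2(H,H')}\big\rangle .$$
The right side is entire in $\theta$ and nonzero at $0$. So $\kappa>0$ for all signal strengths $\theta$ outside a discrete set.

**Regime switching.** Let $H_1=H_2=h$, where $h\in\{\pm1\}$ flips at rate $\lambda>0$. Let $y=h(T+\tau)$ with $\tau\ge0$, and let $J$ count the flips in $(T-\delta,T]$.

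If $L_\delta$ is the likelihood on $[0,T-\delta]$, the Poisson law of $J$ gives $\langle L_\delta J\rangle=\lambda\delta\langle L_\delta\rangle$ and $\langle L_\delta yJ\rangle=-\lambda\delta\langle L_\delta y\rangle$. Also $\mathbb E_{\mathbb W}|L-L_\delta|=O(\sqrt\delta)$, uniformly over signal paths. Thus $\operatorname{Cov}(y,J\mid x)/\delta\to-2\lambda F$ in probability.

Since $y$ is correlated with $x_1(T)$, the forecast $F$ is not almost surely zero. The increment of $[h,h]$ over the interval is $4J$. Hence $\kappa>0$ for every rate, window and horizon.

### 5.3 Other regularities

Let $H_1=H_2=\Theta\sum_ii^{-\alpha-1/2}\epsilon_i\varphi_i$. Here the $\varphi_i$ are orthonormal, the $\epsilon_i$ are independent fair signs, and $\Theta$ is independent and uniform on $\{1,2\}$. Take $y=\Theta^2$. Assumption 1 holds.

Given $(\Theta,x)$, the signs are independent and their means tend to zero almost surely. So, up to finite rank, $M_{12}$ is diagonal with entries $(\operatorname{Var}(y\mid x)+o(1))\,i^{-2\alpha-1}$. By (1), Lemma B.1(b,c), Fatou's lemma and Theorem 4.1, $R(B)\asymp B^{-4\alpha-1}$.

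## 6 Conclusion

For semimartingale signals, the leading cost of distributing a forecast comes from the covariation between different nodes' signals. We computed that cost exactly and showed that the hierarchical architecture attains its exponent.

The results assume a known prior, bounded signals and white observation noise, and they do not bound computation time. Whether the factor $B^{o(1)}$ can be removed for hierarchical protocols remains open.

## A Related work

**Distributed filtering.** Speyer (1979) decomposed the Kalman filter into local filters. Castañon and Teneketzis (1985) treated nonlinear models by exchanging conditional distributions. Shared particles (Coates, 2004) and basis expansions of likelihoods (Hlinka et al., 2012) give practical approximations, and Algorithm 2 uses both ideas. We know of no earlier matching upper and lower communication bounds for general nonlinear filtering or prediction.

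**Communication limits.** Inner products are the standard hard instance (Chakrabarti and Regev, 2012; Sherstov, 2012). The closest sharp results concern interactive estimation of a correlation parameter (Hadar et al., 2019) and one-round quantization for matrix products (Ordentlich and Polyanskiy, 2024). Ma and Ishwar (2011) study interactive computation for memoryless sources. Zhu and Lafferty (2018) give minimax rates for distributed estimation of a function in white noise.

**Approximation of Wiener functionals.** Clark and Cameron (1980) showed that a bilinear term limits approximation from sampled paths. See Foster and Habermann (2021) for series expansions. That literature fixes the type of information, whereas our messages are arbitrary. Luschgy and Pagès (2004) obtained water-filling asymptotics for quantizing one Gaussian process.

**Borrowed tools.** Geodesic convexity of trace functionals such as $\Delta_M$ is standard in covariance estimation (Wiesel, 2012). Approximation by step weights in Appendix E follows the method of Birman and Solomyak (1977). The weighted Taylor truncation in Appendix F is in the spirit of Cohen et al. (2011).

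## B Properties of matrix water-filling

Compressing an admissible $S_k$ to a closed subspace cannot increase $r$, by eigenvalue interlacing. So $D_M$ may be computed on any subspaces that support $M$. The same holds for
$$\Psi_M(\lambda)=\inf_S[\Delta_M(S)+\lambda r(S)],\qquad\lambda>0 .$$
Both $\sqrt{D_M}$ and $\sqrt{\Psi_M}$ are 1-Lipschitz in $M$. We may therefore approximate $M$ by finite-dimensional families.

We use the following fact (Karcher, 1977; Sturm, 2003). On a complete simply connected manifold of nonpositive curvature, a finitely supported random point $S$ has a unique barycenter $\hat S$, which minimizes the mean squared distance. It satisfies $f(\hat S)\le\mathbb Ef(S)$ for every continuous geodesically convex $f$.

Tuples of positive definite matrices form such a manifold under the affine-invariant metric. Congruences are isometries, and the geodesics are $S_k(t)=A_ke^{t\Lambda_k}A_k^\top$ with $\Lambda_k$ diagonal. Along a geodesic, $r$ is affine, while $\Delta_M$ and each $v^\top S_kv$ are nonnegative combinations of exponentials. Therefore
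$$\Delta_M(\hat S)\le\mathbb E\Delta_M(S),\qquad r(\hat S)=\mathbb E\,r(S),\qquad\hat S_k\le\mathbb ES_k.\tag{5}$$

**Lemma B.1.**

(a) *$D_M$ is convex and nonincreasing. Hence $D_M(B)=\sup_{\lambda>0}[\Psi_M(\lambda)-\lambda B]$ for $B>0$.*

(b) *$\sqrt{D_{M+M'}(B+B')}\le\sqrt{D_M(B)}+\sqrt{D_{M'}(B')}$.*

(c) *If $M$ has rank at most $n$, then $D_M(B)\le\|M\|^2e^{-4B/(K^2qn)}$.*

(d) *Let $\epsilon_j$ be the distance from $M$ to the families of rank less than $2^j$. For every $s>0$ there is $C_s$, independent of $M$ and $m$, such that*
$$\sqrt{D_M(C_s2^m)}\le\sum_{j=0}^m2^{-s(m-j)}\epsilon_j .$$

(e) *If $M=\bigoplus_iM^{(i)}$ with respect to orthogonal decompositions of the $\mathcal H_k$, then $\Psi_M=\sum_i\Psi_{M^{(i)}}$.*

*Proof.* (a) Apply (5) to a two-point distribution. The formula is Legendre duality.

(b) Given $S$ and $S'$, put $S_k''=(S_k^{-1}+S_k'^{-1}-I)^{-1}$. Then $S''\le S$ and $S''\le S'$. Also $r(S'')\le r(S)+r(S')$, because $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\ge0$. Finally, $\sqrt{\Delta_M(S)}$ is a seminorm in $M$ and is increasing in $S$.

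(c) Take $S_k=e^{-t}I$ on a supporting subspace of dimension at most $Kqn$, and $S_k=I$ on its complement. Then $\Delta_M(S)=e^{-2t}\|M\|^2$ and $r(S)\le K^2qnt/2$.

(d) Split each singular value decomposition into dyadic groups. Group $j<m$ has rank at most $2^j$ and norm at most $\epsilon_j$. By (c), a budget $O_s(2^j(m-j))$ makes its $\sqrt D$ at most $2^{-s(m-j)}\epsilon_j$. These budgets sum to $O_s(2^m)$. The remaining tail has norm $\epsilon_m$. Apply (b).

(e) By approximation, assume finitely many finite-dimensional summands. Conjugate $S$ by independent random signs on the summands, using the same signs at every node. This preserves $\Delta_M$ and $r$. The barycenter is invariant under all sign changes, so it is block diagonal. By (5) it is admissible and no worse than $S$. For block diagonal $S$, both $\Delta_M$ and $r$ are additive. $\square$

## C Gaussian bilinear forms

In this appendix $\xi_1,\dots,\xi_K$ are independent white noises, node $k$ holds $\xi_k$, and $M$ is deterministic.

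**Lemma C.1.** *For every protocol of cost $B$ and all square-integrable functions $a_k$,*
$$\mathbb E\Big|\sum_ka_k(\xi_k)+\sum_{k<l}M_{kl}(\xi_k,\xi_l)-\Pi\Big|^2\ge D_M(B).$$

*Proof.* Fix the shared randomness. The square roots of both sides are 1-Lipschitz in $M$. So we may assume that $M$ involves only a finite vector $u_k$ of coordinates of each $\xi_k$.

Let $\mathsf T$ be the final board. The set of inputs that produces a given board is a product set, so the $\xi_k$ are independent given $\mathsf T$. Put $e_k=u_k-\mathbb E[u_k\mid\mathsf T]$ and $S_k=\operatorname{Cov}(u_k\mid\mathsf T)$. This matrix is positive definite, because the conditional law has a density.

Given $\mathsf T$, the expression inside the norm is $\sum_{k<l}M_{kl}(e_k,e_l)$ plus a sum of functions of single nodes. The terms $M_{kl}(e_k,e_l)$ are conditionally orthogonal to one another and to all such functions. Hence the left side is at least $\mathbb E\Delta_M(S)$.

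The law of total variance gives $\mathbb ES_k\le I$. There are at most $e^B$ boards, and Gaussians maximize entropy at fixed covariance, so
$$B\ge I(u;\mathsf T)\ge\mathbb E\,r(S).$$
By (5), the barycenter $\hat S$ is admissible, $r(\hat S)\le B$, and $\Delta_M(\hat S)\le\mathbb E\Delta_M(S)$. $\square$

**Lemma C.2.** *For $0<\eta<1$ there is $C_\eta$ with the following property. For every admissible $S$, the nodes can write descriptions of vectors $v_k$ at total cost $(1+\eta)r(S)+KC_\eta$, such that the errors $e_k=\xi_k-v_k$ are independent and centered, with covariances at most $(1+\eta)S_k$. Consequently*
$$\mathbb E\Big|\sum_{k<l}M_{kl}(e_k,e_l)\Big|^2\le(1+\eta)^2\Delta_M(S).$$

*Proof.* We use two classical facts.

- For $b\ge0$, a standard normal variable has a symmetric quantizer with cost $b+O(1)$ and mean square error at most $e^{-2b}$ (Graf and Luschgy, 2000).
- For fixed $b>0$ and all large $\ell$, the law $N(0,I_\ell)$ has a quantizer with cost $(1+\eta/3)b\ell$ and mean square error at most $\ell e^{-2b}$ (Shannon, 1959).

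Diagonalize $S_k$, with eigenvalues $e^{-2b_i}$. Send nothing about the coordinates with $e^{2b_i}\le1+\eta$. Use the scalar quantizer when $b_i$ is so large that its overhead is at most $\eta b_i$.

The remaining $b_i$ lie in a compact subinterval of $(0,\infty)$ that depends only on $\eta$. Increase each by a factor at most $1+\eta/3$ to reach a fixed finite grid, and choose one $\ell$ that works for the whole grid. Group the coordinates with the same grid value into blocks of length $\ell$. Pad the last block of each group with independent normals, at total cost $O_\eta(1)$.

Apply an independent shared Haar orthogonal matrix to each block before quantizing, and its inverse afterward. The error of a block is then orthogonally invariant. So it is centered with covariance at most $e^{-2b}I$, and different blocks have independent errors.

The last claim follows because the terms $M_{kl}(e_k,e_l)$ are orthogonal. $\square$

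## D Proof of Theorem 4.1

Write $X=O_*(t)$ if, for every $p<\infty$, the $L^p$ norm of $X$ under $\mathbb W\otimes\text{prior}$ is at most $C_pt$. Such bounds multiply, by Hölder's inequality, and they survive averaging over the prior.

The rounded value of a standard normal variable, and its rounding error, are symmetric and no larger in modulus than the variable. So each $z\in\{x,\ \hat x,\ \hat x+\tilde x,\ x-\hat x\}$ satisfies
$$\mathbb E_{\mathbb W}\,e^{z(f)}\le e^{\|f\|^2/2}.\tag{6}$$
Since $H$ is bounded, $L(z)^{\pm1}=O_*(1)$. Jensen's inequality then gives $Z(z)^{\pm1}=O_*(1)$.

Put $Z^\circ=Z(\hat x)$ and $\|X\|_\circ^2=\mathbb E_{\mathbb W}[Z^\circ|X|^2]$. Write $QMQ$ for the family $(Q_kM_{kl}Q_l)$.

**Lemma D.1.** *For all $n\ge2$,*
$$\|QM(x)Q\|=O_*(n^{-2\alpha-1/2}),\qquad\|QM(x)Q-M^\circ\|=O_*(n^{-3\alpha-1/2}),\qquad Z(x)/Z^\circ-1=O_*(n^{-\alpha}),$$
*and*
$$\Big\|F(x)-\sum_ka_k-\sum_{k<l}M^\circ_{kl}(\tilde x_k,\tilde x_l)\Big\|_\circ\le Cn^{-3\alpha-1/2}.\tag{7}$$

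*Proof.* By (2), the map $f\mapsto(f,U_l)$ from $\mathcal H_l$ to $L^2(\text{prior})$ has norm at most $Cn^{-\alpha-1/2}$. So does its adjoint. Applying the adjoint to each coordinate of a Hilbert-space-valued $\phi$ gives
$$\|\langle\phi\otimes U_l\rangle\|\le Cn^{-\alpha-1/2}\langle\|\phi\|^2\rangle^{1/2}.\tag{8}$$

Let $\rho=L/Z$ and $\Phi=\rho\,(y-F)$. Since $\langle\Phi\rangle=0$,
$$Q_kM_{kl}Q_l=\langle\Phi U_k\otimes U_l\rangle-\langle\Phi U_k\rangle\otimes\langle\rho U_l\rangle-\langle\rho U_k\rangle\otimes\langle\Phi U_l\rangle.\tag{9}$$
By (2) and (8), the first term is $O_*(n^{-2\alpha-1/2})$ and the other two are $O_*(n^{-2\alpha-1})$. This is the first bound.

Let $x'=\hat x+\tilde x$. Both $(x-\hat x)(H)$ and $(x'-\hat x)(H)$ are $O_*(n^{-\alpha})$, while $(x-x')(H)=O_*(n^{1-A})$. Moreover
$$|L(z)-L(z')|\le|(z-z')(H)|\,(L(z)+L(z')).$$
So $Z$, $F$, $\rho$ and $\Phi$ change by $O_*(n^{-\alpha})$ when $x$ or $x'$ is replaced by $\hat x$. Similarly $F(x)-F(x')=O_*(n^{1-A})$. In particular the third bound holds. Subtracting two copies of (9) and using (8) gives the second bound, both at $x$ and at $x'$.

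For (7), fix $\hat x$, which is independent of $\tilde x$ under $\mathbb W$. Consider
$$Y(\tilde x)=F(\hat x+\tilde x)-\sum_{k<l}M^\circ_{kl}(\tilde x_k,\tilde x_l).$$
This functional is Malliavin smooth, since $H$ is bounded and $Z$ has all negative moments. Its projection onto sums of functions of single nodes is $\sum_ka_k$, and
$$\nabla_k\nabla_lY=Q_kM_{kl}(x')Q_l-M^\circ_{kl}.$$

Expand $Y$ in products of Hermite polynomials. A term of degrees $(n_1,\dots,n_K)$ in the $K$ noises enters $\sum_{k<l}\mathbb E_{\mathbb W}\|\nabla_k\nabla_lY\|^2$ with weight $\sum_{k<l}n_kn_l$. This weight is at least one whenever two or more nodes occur. Hence, conditionally on $\hat x$,
$$\mathbb E_{\mathbb W}\Big|Y-\sum_ka_k\Big|^2\le\mathbb E_{\mathbb W}\|QM(x')Q-M^\circ\|^2 .$$
Multiply by $Z^\circ$, average over $\hat x$, and take $A$ large. $\square$

*Proof of Theorem 4.1.* Put $\gamma=4\alpha+1$, $d(b)=\mathbb ED_{M(x)}(b)$ and $d^\circ(b)=\mathbb E_{\mathbb W}[Z^\circ D_{M^\circ}(b)]$.

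**Order of $d$.** For every $n$, the family $M-QMQ$ has rank $O(n)$. Lemma D.1 therefore gives $\epsilon_j=O_*(2^{-j\gamma/2})$ in Lemma B.1(d). Taking $s>\gamma/2$ yields
$$D_{M(x)}(B)=O_*(B^{-\gamma}).\tag{10}$$
Since $Z=O_*(1)$, we get $d(B)=O(B^{-\gamma})$.

From now on $n=\lfloor B/\ln^2B\rfloor$, and $\eta\in(0,1/12)$ is fixed. Note that $n\ln n=o(B)$ and $n^{-3\alpha-1/2}=o(B^{-\gamma/2})$.

**Comparing $d$ and $d^\circ$.** The family $M-M^\circ$ is the sum of $QMQ-M^\circ$ and a bounded family of rank $O(n)$. By Lemma B.1(c), a budget $\eta B$ reduces the distortion of the latter below every power of $1/B$. Also, since $D_{M^\circ}(b)\le\|M^\circ\|^2$,
$$\big|\mathbb E_{\mathbb W}[(Z-Z^\circ)D_{M^\circ}(b)]\big|\le Cn^{-5\alpha-1}=o(B^{-\gamma}).$$
Lemma B.1(b), Lemma D.1 and Minkowski's inequality now give, uniformly in $b\ge0$,
$$\sqrt{d(b+\eta B)}\le\sqrt{d^\circ(b)}+o(B^{-\gamma/2}),\qquad\sqrt{d^\circ(b+\eta B)}\le\sqrt{d(b)}+o(B^{-\gamma/2}).\tag{11}$$

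**Changing the measure.** We may assume $|\Pi|\le C_0$, since projection onto that ball cannot increase the error. The event $|Z/Z^\circ-1|>n^{-\alpha/2}$ has $\mathbb W$-probability smaller than every power of $1/n$. So, uniformly over protocols,
$$\mathbb E|F-\Pi|^2=(1+o(1))\,\|F-\Pi\|_\circ^2+o(B^{-\gamma}).\tag{12}$$

**Lower bound.** Under $\mathbb W$, condition on the unrounded coordinates of each $x_k$ in $\ker Q_k$. This fixes $Z^\circ$ and $M^\circ$. A protocol of cost $B$ becomes a protocol of cost $B$ for the independent white noises $\tilde x_k$. Lemma C.1 and (7) give
$$\|F-\Pi\|_\circ\ge\sqrt{d^\circ(B)}-o(B^{-\gamma/2}).$$

**Upper bound.** Algorithm 1 costs $o(B)+(1+\eta)(1-2\eta)B+O(\ln B)$, which is at most $B$ for large $B$. With $e_k=\tilde x_k-v_k$, its output before the last rounding and the projection is
$$\sum_ka_k+\sum_{k<l}M^\circ_{kl}(\tilde x_k,\tilde x_l)-\sum_{k<l}M^\circ_{kl}(e_k,e_l).$$

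Given $\hat x$, the second moment of $s_k$ is bounded by a constant. Indeed, $a_k$ and $\|M^\circ\|$ are bounded, and $v_l$ has a bounded covariance operator and is independent of $\tilde x_k$. So clipping occurs with conditional probability $O(n^{-2A})$. As the final error is bounded, rounding is negligible. Lemma C.2 and (7) give
$$\|F-\Pi\|_\circ\le(1+\eta)\sqrt{d^\circ((1-2\eta)B)}+o(B^{-\gamma/2}).$$

**Conclusion.** Combining both bounds with (11) and (12),
$$d((1+\eta)B)-o(B^{-\gamma})\le R(B)\le(1+\eta)^2d((1-3\eta)B)+o(B^{-\gamma}).$$
The function $d$ is nonnegative, nonincreasing and convex. So its slope on $[3B/4,\infty)$ has magnitude at most $4d(B/2)/B$. It follows that
$$\limsup_{B\to\infty}B^\gamma|R(B)-d(B)|\le C\eta,$$
with $C$ independent of $\eta$. Let $\eta\to0$. $\square$

## E Proof of Theorem 4.2

**Step 1: regularity.** Let $\mathcal E_j$ consist of the step functions on $2^j$ equal intervals. Let $X_i$ be the average of $|H(t)-H(t_i)|^2$ over the interval that starts at $t_i$. Then $2^j\operatorname{dist}(H,\mathcal E_j)^2\le T\sum_iX_i$.

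Each $X_i$ is bounded and has conditional mean $O(2^{-j})$ given the past at $t_i$. So $e^{X_i}$ has conditional mean $1+O(2^{-j})$, and $\langle e^{\sum_iX_i}\rangle\le C$. This is Assumption 1 with $\alpha=1/2$.

By (10), the variables $B^3D_{M(x)}(B)$ are uniformly integrable. In view of Theorem 4.1, it remains to prove for almost every $x$ that
$$B^3D_{M(x)}(B)\to\frac{27}{256}\Big(\int_0^Tw(c(t))\,dt\Big)^4.\tag{13}$$

Let $\nu^+(M)$ and $\nu^-(M)$ be the upper and lower limits of $(B^3D_M(B))^{1/5}$. Splitting the budget in Lemma B.1(b) gives, for $0<\theta<1$,
$$\nu^\pm(M+M')^{5/2}\le\theta^{-3/2}\nu^\pm(M)^{5/2}+(1-\theta)^{-3/2}\nu^+(M')^{5/2}.$$
Optimizing over $\theta$ yields
$$\nu^\pm(M+M')\le\nu^\pm(M)+\nu^+(M').\tag{14}$$
In particular, perturbations of finite rank do not change $\nu^\pm$.

**Step 2: the principal part of $M$.** Fix $x$ with $\Phi\in L^2(\text{prior})$, which holds almost surely. Let $Vf(t)=\int_t^Tf$. Integration by parts gives
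$$(f,H_k)=H_k(0)\cdot Vf(0)+\int Vf\cdot dH_k .$$
So, up to finite rank, $M_{kl}(f,f')=\langle\Phi\int\phi\cdot dH_k\int\phi'\cdot dH_l\rangle$, where $\phi=Vf$ and $\phi'=Vf'$.

Itô's product formula writes the product of the two integrals as
$$\int\phi^\top d[H_k,H_l]\,\phi'+\mathcal I(\phi\otimes\phi'),$$
where $\mathcal I$ is the sum of the two iterated integrals over $s<t$ and $t<s$.

For the first term, note that the quadratic variations of $H$ are square integrable, because the jumps and the predictable quadratic variations are bounded. Their expected measures have bounded densities. So $\langle\Phi\,d[H_k,H_l]\rangle$ is a finite, absolutely continuous measure. Its density is $c_{kl}\in L^1$.

For the second term, Assumption 2 gives $\langle|\int\vartheta\cdot dH|^2\rangle\le C\langle\int|\vartheta|^2dt\rangle$ for predictable $\vartheta$. Applying this twice gives $\langle\mathcal I(\chi)^2\rangle\le C\|\chi\|_{L^2([0,T]^2)}^2$ for every finite sum of tensors $\chi$. By the Riesz theorem, $\chi\mapsto\langle\Phi\mathcal I(\chi)\rangle$ is represented by a Hilbert–Schmidt kernel $E_{kl}$. Thus
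$$M=\mathcal T_c+V^*EV+(\text{finite rank}),\qquad(\mathcal T_c)_{kl}(f,f')=\int_0^T(Vf)^\top c_{kl}\,Vf'\,dt .$$

The operator $V$ is within $O(1/n)$ of rank $n$ in operator norm. So $V^*EV$ is within $O(n^{-2})$ of rank $2n$ in Hilbert–Schmidt norm. Lemma B.1(d) gives $D_{V^*EV}(B)=O(B^{-4})$. By (14), $\nu^\pm(M)=\nu^\pm(\mathcal T_c)$.

**Step 3: continuity in $c$.** For any $c\in L^1$, cut $[0,T]$ into at most $2n$ intervals, each of length at most $T/n$ and with $\int\|c\|\le\|c\|_{L^1}/n$. If $f$ has mean zero on every interval, then $|Vf|^2\le(T/n)\int_J|f|^2$ on each interval $J$.

On this subspace, which has codimension $O(n)$, the forms $\mathcal T_c$ therefore have operator norm at most $T\|c\|_{L^1}n^{-2}$. So their $n$th singular values are $O(\|c\|_{L^1}n^{-2})$. Lemma B.1(d) gives
$$\nu^+(\mathcal T_c)^5\le C\|c\|_{L^1}^2 .$$
By (14) and linearity in $c$, both $\nu^\pm(\mathcal T_c)$ are continuous on $L^1$.

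The right side of (13) is continuous too. Taking $S_k=I/(1+\|c\|^2)$ shows that $\psi(c)\le C\ln(1+\|c\|^2)$. By dominated convergence, $w$ is finite and continuous. It is homogeneous of degree $1/2$, so $c\mapsto\int w(c)$ is continuous on $L^1$. It therefore suffices to treat step functions $c$.

**Step 4: step functions.** Suppose $c=c_J$ on each interval $J$ of a finite partition. Restrict to functions with mean zero on each $J$, which changes $\mathcal T_c$ by finite rank. In the cosine bases of the intervals, the restricted family is
$$\mathcal T'=\bigoplus_J\bigoplus_{i\ge1}\Big(\frac{|J|}{\pi i}\Big)^2c_J .$$
By Lemma B.1(e) and scaling,
$$\Psi_{\mathcal T'}(\lambda)=\lambda\sum_J\sum_{i\ge1}\psi(c_J/\omega_{J,i}^2),\qquad\omega_{J,i}=\pi i\lambda^{1/4}/|J| .$$
The inner sums are Riemann sums of monotone integrable functions. Hence, as $\lambda\to0$,
$$\Psi_{\mathcal T'}(\lambda)=(\Omega+o(1))\lambda^{3/4},\qquad\Omega=\int_0^Tw(c)\,dt .$$
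Since $\Psi_{\mathcal T'}\le\|\mathcal T'\|^2$, only $\lambda=O(1/B)$ matters in Lemma B.1(a). Finally,
$$\sup_{\lambda>0}(\Omega\lambda^{3/4}-\lambda B)=\frac{27}{256}\Omega^4B^{-3}.$$
This proves (13).

If $c\ne0$, then $\Delta_c(S)>0$ at the minimizer defining $\psi(c)$. So $w(c)>0$ exactly when $c\ne0$, which gives the criterion for $\kappa>0$. Formula (4) was computed in Section 5.1. $\square$

## F Proof of Theorem 4.3

Fix $0<\beta<\alpha$ and $\epsilon'>0$. We keep the notation $O_*$, now also averaging over the shared samples. Inequality (6) holds for the present $\hat x$ and $x-\hat x$.

**Length of the embeddings.** There are at most $C_02^j$ coordinates of level $j$. So the generating function that counts monomials by total level is dominated by $\prod_j(1-u^j)^{-C_02^j}$. This converges for $0<u<1/2$. Taking $u=2^{-1-\epsilon'}$ gives $\dim\mathcal V=O(n^{1+\epsilon'})$. The cost of Algorithm 2 is therefore $O(n^{1+\epsilon'}\ln n)$.

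**Size of the remainder.** For every $\lambda>0$,
$$\Big\langle\exp\Big(\lambda\sum_j4^{\beta j}\|H^{(j)}\|^2\Big)\Big\rangle<\infty.\tag{15}$$
To see this, note that any finite number of terms in the exponent are bounded. Since $\beta<\alpha$, the remaining terms are dominated by a combination of the variables $4^{\alpha j}\operatorname{dist}(H,\mathcal E_j)^2/C_0$ with nonnegative weights of sum at most one. Jensen's inequality and Assumption 1 then apply.

By (6) and (15), $G_\zeta=O_*(1)$ uniformly in $m$ and in $|\zeta|\le2^\beta$. Cauchy's formula shows that the coefficient of $\zeta^i$ is $O_*(2^{-\beta i})$. Summing over $i>m$ gives $G_1-P=O_*(n^{-\beta})$. Assumption 1 and (6) also give $\delta_k=O_*(n^{-\alpha})$. Hence
$$\Xi=G_1\Big(\prod_k(1+\delta_k)-1-\sum_k\delta_k\Big)+(G_1-P)\sum_k\delta_k=O_*(n^{-2\beta}).$$

**Error of the global model.** Since $P\in\mathcal V$, the first two terms of (3) are evaluated exactly, apart from rounding. Given $x$, the third term is estimated by a mean of $n$ independent samples. By the Marcinkiewicz–Zygmund inequality, its error is $O_*(n^{-2\beta-1/2})$.

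The rounding of $\hat x$ is already part of identity (3). The estimate is a polynomial of degree at most $K$ in the other transmitted numbers, with polynomially many terms in $n$. Its coefficients and variables are all $O_*(1)$. Rounding these numbers is therefore negligible for large $A$. So the total error $\mathsf e$ in $(Z,ZF)$ is $O_*(n^{-2\beta-1/2})$.

If $|\mathsf e|\le Z/2$, the ratio differs from $F$ by at most $C|\mathsf e|/Z$. Otherwise the same bound follows from $|\Pi-F|\le2C_0$. Thus
$$\mathbb E|F-\Pi|^2\le C\,\mathbb E_{\mathbb W}\big[|\mathsf e|^2/Z\big]=O(n^{-4\beta-1}).$$
Take the largest $n=2^m$ that the budget allows, with $\beta$ close to $\alpha$ and $\epsilon'$ small. $\square$
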